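# Quantized Distributed Averaging and Online Optimization over Time-Varying Digraphs: A Data-Rate Theorem for Unlabeled Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how the number of quantization levels limits distributed averaging over time-varying directed networks. The $n$ agents are jointly strongly connected in windows of $Q$ rounds, and each link carries one of $M$ symbols per round. A receiver sees the symbols and their weights but is not told who sent them. For $2\le M\le n$, the worst-case number of rounds per coordinate and bit of accuracy lies, in the high-accuracy limit, between $\Omega(Qn/(M\log^2 n))$ and $\mathcal O(Qn/M)$. The optimal speed is thus nearly proportional to the number of levels rather than the number of bits. The lower bound holds for all randomized algorithms, on doubly stochastic networks that do not react to the messages. The upper bound uses shared randomness and receiver-specific messages. For one-bit broadcast, we obtain nearly matching bounds in terms of the spectral gap, when the gap is at least of order $1/n$. For linear losses on the unit ball, these results give the minimax dynamic regret up to logarithmic factors. This holds in dimension $d\ge n^{12}$ in the first setting and in every dimension in the second, and a projection-free algorithm attains it.

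## I. INTRODUCTION

Distributed online optimization requires agents to combine changing local information through channels of limited capacity. Zhang *et al.* [1] analyzed a randomly quantized projection-free method over a time-varying digraph. Their dynamic regret bounds improve as the quantizer is refined, and they use a number of levels that grows with time. This leaves open how much of the trade-off belongs to the method and how much is unavoidable.

Finitely many levels are known to suffice for convergence. One bit per link gives exponential average consensus on a fixed undirected graph [2], and [3], [4] treat time-varying undirected graphs. Yao *et al.* [5] obtain sublinear dynamic regret with finite-level encoders on a fixed digraph. These schemes keep a decoder for each neighbor, so the receiver must know where each symbol came from. Consensus-type methods such as [1], [6] do not need this knowledge.

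Less is known about lower bounds. Those of [7], [8], [9] restrict the update rule or the compressor. Cut-set bounds [10] apply to all algorithms, but on an always connected network they permit one useful symbol per round. The dissemination bounds of [11], [12] concern token forwarding. The closest result is that of Blanc *et al.* [13], who bound deterministic one-bit algorithms by rearranging a ring according to the bits being sent. That argument does not apply when, as in [1], the quantizer is random and the network is independent of it.

The contributions of this paper are three-fold. All of them concern unlabeled messages, meaning that a sender's identity is not supplied free of charge.

Firstly, we construct doubly stochastic networks that are strongly connected in every round, yet carry only $\mathcal O(M\log^2 n/n)$ bits per round to one of their agents. The graphs are independent and identically distributed with a known law. The bound allows arbitrary coding, feedback, memory and shared randomness.

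Secondly, we give an algorithm that asymptotically matches this bound within a factor $\mathcal O(\log^2 n)$ for all $2\le M\le n$. It uses receiver-specific messages and works on every jointly connected sequence of digraphs. In particular, reducing messages from $\log_2 n$ bits to one bit slows the best algorithm by a factor of nearly $n$ in the worst case.

Thirdly, we derive dynamic regret bounds for smooth convex losses with a fixed number of levels. For linear losses on the unit ball they are tight up to logarithmic factors, in the two regimes stated in Corollary 2.

The lower bound adapts the idea of revealing a random subset of variables, known as pinning [14], [15]. The new step is a cascade of such subsets whose densities double from layer to layer. The upper bound builds on backpressure [16], [17], its use for function computation [18], and random linear network coding [19].

Section II states the model. Section III presents the algorithms and their guarantees, Section IV proves the lower bounds, and Section V concludes. The lemmas are proved in the Appendix.

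**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\mathbb B_R^d$ is the ball of radius $R$ about the origin. Mutual information $I$ and relative entropy $D$ are measured in nats, while $\log$ has base two. The symbols $c,C,C_0$ denote positive absolute constants.

## II. PROBLEM FORMULATION

### A. The Optimization Problem

Let $\mathcal G_t=(\mathcal V,\mathcal E_t,W_t)$ be a weighted digraph on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ hears agent $j$ in round $t$ when $(j,i)\in\mathcal E_t$, and this edge has weight $[W_t]_{ij}$. We call every ordered pair of distinct agents a *link*, whether or not it is currently an edge.

In round $t$, agent $i$ chooses $x_{i,t}\in X\subset\mathbb R^d$, observes $\nabla f_{i,t}(x_{i,t})$, and then communicates. With $F_t=\sum_i f_{i,t}$, the dynamic regret and the function variation are
$$
\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\Big[F_t(x_{j,t})-\min_XF_t\Big],\qquad
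H_T=\sum_{t=1}^{T-1}\max_{i\in\mathcal V,\,x\in X}|f_{i,t+1}(x)-f_{i,t}(x)| .
$$

The underlying communication task is *$(\epsilon,\delta)$-averaging*, with $\epsilon,\delta\in(0,1/2]$. Each agent holds a vector in $[0,1]^d$. With probability at least $1-\delta$, all agents must output a common vector within $\epsilon$ of the average in every coordinate.

### B. Quantized Communication

**Definition 1.** In an *$M$-level algorithm*, agent $j$ prepares in round $t$ a symbol $y_t(j,i)\in\{0,\dots,M-1\}$ for each $i\ne j$. Agent $i$ then observes the multiset
$$\{([W_t]_{ij},\,y_t(j,i)):(j,i)\in\mathcal E_t\}.$$
An agent's symbols and decisions may depend arbitrarily on its own index, the problem parameters, the time, its inputs and observations so far, and private or shared random bits. The algorithm is a *broadcast* algorithm if $y_t(j,i)$ does not depend on $i$.

The network and the losses are chosen independently of the random bits.

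**Remark 1.** Definition 1 covers updates that use weighted sums of quantized values. Agents may also transmit their indices, but must spend symbols to do so. The number $M$ counts the values of the whole message delivered in one round. If $d$ coordinates with $k$ levels each are delivered together, then $M=k^d$.

### C. Some Assumptions

A *window* is a set of rounds $\{kQ+1,\dots,(k+1)Q\}$ with $k\ge0$.

**Assumption 1.** The union of the graphs in each window is strongly connected. Each $W_t$ is doubly stochastic, with positive entries exactly on the edges and the diagonal.

**Assumption 2.** For some $\rho\in(0,1]$, each window contains a round $t$ such that $x^\top(I-W_t)x\ge\rho\|x\|^2$ for all $x\perp\mathbf 1$.

**Assumption 3.** The set $X\subseteq\mathbb B_R^d$ is convex and compact. On $X$, each $f_{i,t}$ is convex, and its gradient is $G_X$-Lipschitz with norm at most $L_X$.

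## III. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### A. The Algorithms

Round each input coordinate to a multiple of $2^{-\lceil\log(1/\epsilon)\rceil}$ and concatenate the results, leaving room for carries. Averaging then reduces to adding $n$ integers of
$$L=d\big(\lceil\log(1/\epsilon)\rceil+\lceil\log n\rceil+1\big)$$
bits. Algorithm 1 performs this addition in *epochs*. In an epoch, each link $e$ is offered a list of $n^2$ packets of $P$ bits and delivers the first $c_e$ of them. All agents learn the numbers $c_e$. Lemma 1 below implements this operation.

There are two variants, $(r,s)=(2,\lceil\log n\rceil)$ and $(r,s)=(n,1)$. Let $\mathcal S$ be the family of nonempty sets of at most $r$ agents. Put
$$
E=40s^2n^4|\mathcal S|,\qquad K=n^2E,\qquad P=\lceil 2L/K\rceil+\lceil C_0(n+\log(1/\delta))\rceil ,
$$
where $C_0$ is sufficiently large. Fix a prime $p\in(2^{P-1},2^P)$. Since $K=2^{\mathcal O(n)}$, we have $p>K$.

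A *group of type* $S\in\mathcal S$ consists of one partial sum at each agent of $S$. Moving it along $e=(u,v)$, where $u\in S$, means that $u$ hands its partial sum to $v$. If $v\in S$, it adds this to its own. The new type is $S^e=(S\setminus\{u\})\cup\{v\}$.

A group is *finished* when its type is a singleton. Let $q(S)$ count the unfinished groups of type $S$, so that $q$ vanishes on singletons. Define
$$g_e=\max_{S\in\mathcal S:\,u\in S}\,[q(S)-q(S^e)]\ge0, \tag{1}$$
and let $S_e$ attain the maximum. Ties are always broken by a common rule, so all agents can keep the same records.

**Algorithm 1 (Backpressure summation).**

1. Each agent writes its integer with $K/2$ digits in base $2^{\lceil2L/K\rceil}$. It evaluates the polynomial with these coefficients at $K$ fixed points of $\mathbb F_p$. The $n$ values at one point form a *chunk*, whose set of *holders* is initially $\mathcal V$.
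2. Run $s$ stages. A stage starts with no groups and lasts $E$ epochs. In each epoch, use the value of $q$ at its start.
   - Call $e$ *busy* if $g_e\ge n^4$. Assign $n^2$ groups of type $S_e$ to each busy link, using no group twice. This is possible because $q(S_e)\ge n^4$. Other links get dummy packets.
   - Run the epoch. The first $c_e$ groups of each busy link move along it.
   - Admit the next $n^2$ surviving chunks, or as many as remain. If $r=n$, each becomes one group. If $r=2$, split its holders into pairs and at most one singleton, minimizing the sum of $q(S)$ over the parts.

   At the end of a stage, discard every chunk with an unfinished group. For each other chunk, add any partial sums located at the same agent. Their locations are the new holders.
3. Select the totals of $K/2$ surviving chunks and run $E$ more epochs. Each offered packet is an independent uniform $\mathbb F_p$-linear combination of the selected totals and combinations that its sender holds. The coefficients come from the shared random bits. Each agent solves for the totals and interpolates.

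The second algorithm is a one-bit broadcast method. It combines probabilistic quantization [20], an average-preserving update [21], and zooming [2].

**Algorithm 2 (One-bit averaging).** Fix $\gamma\in(0,1/2]$ and $N=\lceil2\ln(16n)/(\gamma\rho)\rceil$. Treat the coordinates one at a time. Let $a_i$ be agent $i$'s value, set $\mu=\lambda=1/2$, and repeat the following phase $\lceil\log(1/\epsilon)\rceil$ times.

1. In every round of $N$ windows, agent $i$ broadcasts an independent random sign $b_i$. Its mean is $(a_i-\mu)/(2\lambda)$, clipped to $[-1,1]$. The agent then updates
$$a_i\leftarrow a_i+2\lambda\gamma\sum_j[W_t]_{ij}(b_j-b_i).$$
2. Agent 1 rounds $(a_1-\mu)/(2\lambda)$ to the nearest $\kappa\in\{0,\pm\frac14,\pm\frac12\}$. It floods three bits describing $\kappa$, allowing $N$ windows for each. All agents set $\mu\leftarrow\mu+2\lambda\kappa$ and then $\lambda\leftarrow\lambda/2$.

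The output is $\mu$. To *flood* a bit, its owner sends it repeatedly, while every other agent sends 0 until it has heard a 1 and sends 1 afterwards.

Either routine can drive a Frank–Wolfe method. The step-size rule below follows Wan *et al.* [22].

**Algorithm 3 (Online projection-free optimization).** Take an averaging routine with $\epsilon=1/(2T\sqrt d)$ and $\delta=T^{-2}$ that lasts $\tau$ rounds, a multiple of $Q$. Start from a common $x_1\in X$. In the $k$-th block of $\tau$ rounds:

1. Every agent plays $x_k$.
2. The agents average the gradients from the first round of the block, rescaled from $[-L_X,L_X]^d$, and obtain an estimate $\hat g_k$.
3. Each agent computes $v_k\in\arg\min_{v\in X}\langle\hat g_k,v\rangle$ and $x_{k+1}=x_k+\alpha_k(v_k-x_k)$. Here $\alpha_k$ minimizes $\alpha\langle\hat g_k,v_k-x_k\rangle+2G_XR^2\alpha^2$ over $[0,1]$.

### B. Main Convergence Results

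**Lemma 1.** Let Assumption 1 hold, let $2\le M\le n$, and put $F=\lceil16nP/(M-1)\rceil$. An epoch can be implemented in $3n^2(F+n^3)$ windows, with $(c_e)$ known to all agents and independent of the packet contents. Except with probability $4n^42^{n-P}$, all deliveries are correct and
$$\sum_{e\text{ leaving }U}c_e\ge n^2\qquad\text{for all }\emptyset\ne U\subsetneq\mathcal V. \tag{2}$$

**Lemma 2.** If (2) holds in every epoch of a stage, then that stage discards at most $K/(2s)$ chunks.

**Theorem 1.** Let Assumption 1 hold and $2\le M\le n$. Algorithm 1 solves $(\epsilon,\delta)$-averaging without using the weights. With $r=2$ it takes at most
$$CQ\Big(\frac nM\,d\log\frac n\epsilon\,\log n+n^{12}\log\frac1\delta\Big) \tag{3}$$
rounds. With $r=n$ it takes at most $384\,(Qn/M)\,d\log(1/\epsilon)$ rounds plus a term independent of $\epsilon$.

*Proof.* Suppose that no epoch fails. For $r=2$, a stage reduces $k$ holders to at most $\lceil k/2\rceil$. For $r=n$, it leaves one holder. By Lemma 2, at least $K/2$ chunks survive Step 2, each with its total at one agent.

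These totals determine the sum of the $n$ polynomials. Its coefficients are the digit sums, which are smaller than $p$. They therefore determine the integer sum.

For Step 3 we use the projection argument of [19]. Every packet has a commonly known coefficient vector in $\mathbb F_p^{K/2}$. For $w\ne0$, let $U_w$ be the set of agents holding a packet whose vector is not orthogonal to $w$. This set is initially nonempty.

Each packet delivered from $U_w$ is orthogonal to $w$ independently with probability $1/p$. Hence, in an epoch satisfying (2), a set $U_w\ne\mathcal V$ fails to grow with probability at most $p^{-n^2}$. If $U_w\ne\mathcal V$ at the end, it has failed to grow in at least $E-n\ge3E/4$ epochs. The probability that this happens for some $w$ is at most
$$p^{n^2E/2}\,2^E\,p^{-3n^2E/4}\le 2/p .$$
Otherwise every agent's vectors have full rank, and it recovers the totals.

The total failure probability is at most $(s+1)E\cdot4n^42^{n-P}+2/p\le\delta$, by the choice of $C_0$. The number of rounds is $3(s+1)KQ(F+n^3)$. Since $F\le32nP/M+1$, this is at most
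$$192(s+1)\,QnL/M+CsKQn^3\log(1/\delta).$$
For $r=2$ we have $K\le40s^2n^8$, which gives (3). For $r=n$ we have $s=1$, and $K$ does not depend on $\epsilon$. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $\Lambda=\log\big(nQd\log(2/\epsilon)/(\rho\delta)\big)$. With $\gamma=c/\Lambda$, Algorithm 2 solves $(\epsilon,\delta)$-averaging in at most
$$C\,\frac{Qd}{\rho}\,\log\frac1\epsilon\;\Lambda\log n$$
rounds.

*Proof.* We show that a phase preserves the property $|a_i-\mu|\le\lambda$ for all $i$, with high probability. This suffices because the update preserves the average.

Let $y_t=(a-\mu\mathbf 1)/(2\lambda)$ in round $t$ of the phase, and let $A_t=I+\gamma(W_t-I)$. Let $e_t$ be the sign vector minus its conditional mean. Until clipping first occurs,
$$y_{t+1}=A_ty_t+(A_t-I)e_t. \tag{4}$$
Consider the solution of (4) over the whole phase. Its noise-free part stays in $[-\frac12,\frac12]^n$.

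The noise in coordinate $i$ at time $t$ is $\sum_{k<t}\langle u_k-u_{k+1},e_k\rangle$. Here $u_t$ is the $i$-th unit vector and $u_k=A_k^\top u_{k+1}$. Since $\|W_k\|\le1$,
$$\|u_k\|^2\le\|u_{k+1}\|^2-\frac{1-\gamma}{\gamma}\|u_k-u_{k+1}\|^2 .$$
Thus $\sum_k\|u_k-u_{k+1}\|^2\le2\gamma$. By the Azuma–Hoeffding inequality, the noise exceeds $1/32$ in absolute value with probability at most $2e^{-1/(4096\gamma)}$.

The algorithm has $4NQd\lceil\log(1/\epsilon)\rceil$ rounds. For small $c$, a union bound over agents and rounds excludes all these events with probability $1-\delta$. In that case clipping never occurs.

Every $A_t$ is nonexpansive. Moreover, $\|(I-W_t)x\|^2\le2x^\top(I-W_t)x$. So in a round covered by Assumption 2, $\|A_tx\|^2\le(1-\gamma\rho)\|x\|^2$ for $x\perp\mathbf 1$. The product over $N$ windows is therefore within $1/(16n)$ of $\mathbf 1\mathbf 1^\top/n$ in operator norm.

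It follows that each coordinate of $y$ ends within $1/16$ of the mean, and hence within $1/4$ of $\kappa$. All entries of any such product are positive, so flooding succeeds in $N$ windows. The property now holds for the new $\mu$ and $\lambda$. $\square$

**Theorem 3.** Let Assumption 3 hold, let $T\ge2$, and put $V=L_XR+H_T$. With either routine, under the conditions of its theorem, Algorithm 3 satisfies for every $j$
$$\mathbb E[\mathbf{Regret}_d^j(T)]\le12n\Big(\tau V+R\sqrt{G_X\tau TV}\Big). \tag{5}$$

*Proof.* All decisions are feasible, so the regret is at most $2nL_XRT$. We may therefore assume $\tau\le T$. Averaging fails in some block with probability at most $1/T$, which contributes at most $2nL_XR$. Suppose that it never fails.

Let $\phi_k$ be $F_t/n$ at the first round of block $k$, and put $\Delta_k=\phi_k(x_k)-\min_X\phi_k$. Let $\omega_k$ be the part of $H_T$ indexed by that block. We have $\|\hat g_k-\nabla\phi_k(x_k)\|\le L_X/T$. Smoothness, the choices of $\alpha_k$ and $v_k$, and convexity give, for every $\alpha\in(0,1]$,
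$$\Delta_{k+1}\le(1-\alpha)\Delta_k+2G_XR^2\alpha^2+4L_XR/T+2\omega_k .$$

Summing over the $B=\lceil T/\tau\rceil$ blocks yields $\alpha\sum_k\Delta_k\le6V+2G_XR^2\alpha^2B$. Choose $\alpha=\min\{1,\sqrt{V/(G_XR^2B)}\}$, with $\alpha=1$ if $G_X=0$. Then
$$\sum_k\Delta_k\le6V+8R\sqrt{G_XVB}.$$
Block $k$ contributes at most $n\tau(\Delta_k+2\omega_k)$ to the regret. Since $B\le2T/\tau$, (5) follows. $\square$

**Remark 2.** In contrast with [1], (5) uses a fixed number of levels, has no gradient-variation term, and needs no knowledge of $H_T$. We do not claim that its second term is optimal. The exponent 12 in (3) has not been optimized.

## IV. LOWER BOUNDS

### A. The Network

Fix an integer $\nu$ with $16\le\nu\le n$, and put
$$h=\lceil\log\nu\rceil,\qquad m=\lfloor\nu/(3h)\rfloor\ge\nu/(6h).$$
Divide the agents into a sink $z$, layers $\mathcal V_1,\dots,\mathcal V_h$ of $m$ *relays* each, and a remaining set $\mathcal A$. Then $|\mathcal A|\ge n/2$. Fix an agent $o\in\mathcal A$.

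The last round of each window is *active*. In the other rounds $W_t=I$. An active round has three kinds of edges:

- All links within $\mathcal A$, each of weight $1/(3|\mathcal A|)$.
- The edges $z\to v$ and $v\to o$ for every relay $v$, each of weight $1/(2\nu)$.
- A path $o=J_0\to J_1\to\dots\to J_h\to J_{h+1}=z$, whose edges have weight $hm/(2\nu)$. Each $J_\ell$, $1\le\ell\le h$, is uniform on $\mathcal V_\ell$, independently across layers and rounds.

The diagonal entries complete the row sums to one.

**Lemma 3.** Every realization satisfies Assumptions 1 and 2 with $\rho=1/(20\nu)$. Every positive weight is at least $1/(3n)$.

### B. Main Lower Bounds

The next lemma says that a random sample of a layer predicts the symbol of an unidentified member of that layer.

**Lemma 4.** Fix a list of $m$ symbols from an alphabet of size $M$. Mark each entry independently with probability $\theta\in(0,1)$. Let $k_y$ and $u_y$ count the marked and unmarked entries equal to $y$, with totals $k$ and $u$. Put $p(y)=u_y/u$ and $\hat p(y)=(k_y+1)/(k+M)$. Then
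$$\mathbb E[\,u\,D(p\|\hat p)\,]\le M/\theta,$$
where the integrand is zero if $u=0$.

**Theorem 4.** Run any $M$-level algorithm on the random network above. Let the inputs of $\mathcal A$ be functions of a random variable $\xi$, independent of the network and the random bits. Let all other inputs be fixed. If $Y$ denotes the sink's observations during $N$ active rounds, then for every value of the random bits,
$$I(\xi;Y)\le\beta N,\qquad \beta=\frac{13h^2M}{\nu}. \tag{6}$$

*Proof.* Fix the random bits, and index the active rounds by $t$. For the analysis only, mark each relay of $\mathcal V_\ell$ with probability $\theta_\ell=2^{\ell-h-1}$, independently of everything else. Mark the sink as well, and put $\theta_{h+1}=1$. Let $\mathcal B$ be the marked set.

Define a record $O_t$ with two parts:

- For each $1\le\ell\le h$, it lists $J_\ell$ if $J_\ell\in\mathcal B$, and a blank otherwise.
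- For each $0\le\ell\le h$ with $J_\ell\notin\mathcal B$ and $J_{\ell+1}\in\mathcal B$, it lists the symbol $y_t(J_\ell,J_{\ell+1})$.

By induction, $\mathcal B$ and the records determine all observations of marked agents. Indeed, such an agent hears only the sink and its predecessor on the path, and the weights are fixed. Symbols from marked senders can be computed from earlier records, and the others are recorded. Consequently,
$$I(\xi;Y)=I(\xi;Y\mid\mathcal B)\le\sum_{t=1}^N I(\xi;O_t\mid\mathcal B,O_{<t}). \tag{7}$$

Let $\mathcal H_t$ consist of $\xi$ and all earlier paths. It determines every symbol prepared in round $t$. It is independent of $\mathcal B$ and of the current path, and $O_{<t}$ is a function of $(\mathcal B,\mathcal H_t)$.

The $t$-th term of (7) is at most $I(\mathcal H_t;O_t\mid\mathcal B,O_{<t})$. For any reference law $\widehat{\mathsf P}_t$ that depends only on $(\mathcal B,O_{<t})$, this is in turn at most
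$$\mathbb E\,D\big(\mathsf P(O_t\mid\mathcal B,\mathcal H_t)\,\big\|\,\widehat{\mathsf P}_t\big). \tag{8}$$

We first describe the true law. Given $(\mathcal B,\mathcal H_t)$, the first part of $O_t$ has a law depending only on $\mathcal B$. Given that part as well, the blank $J_\ell$ are independent and uniform on $\mathcal V_\ell\setminus\mathcal B$. The recorded symbols are therefore independent. For $\ell\ge1$ and $J_{\ell+1}=v$, the symbol has the empirical law $p_{\ell,v}$ of the unmarked entries of the list $(y_t(j,v))_{j\in\mathcal V_\ell}$. The symbol from $o$ is deterministic.

Let $\widehat{\mathsf P}_t$ use the true law for the first part and independent symbols for the second. It uses the uniform law for a symbol from $o$. For a symbol from layer $\ell$, it uses the estimate $\hat p_{\ell,v}$ of Lemma 4. This estimate involves only symbols prepared by marked relays, so it is a function of $(\mathcal B,O_{<t})$.

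With this choice, (8) equals
$$
\theta_1\ln M+\sum_{\ell=1}^h\mathbb E\Big[\mathbf 1\{J_{\ell+1}\in\mathcal B\}\,\frac{|\mathcal V_\ell\setminus\mathcal B|}{m}\,D\big(p_{\ell,J_{\ell+1}}\|\hat p_{\ell,J_{\ell+1}}\big)\Big].
$$
In the $\ell$-th term, condition on $\mathcal H_t$, on $J_{\ell+1}$, and on whether $J_{\ell+1}$ is marked. The list is then fixed, while the marks in $\mathcal V_\ell$ keep their original law. By Lemma 4, the term is at most
$$\theta_{\ell+1}\frac{M}{m\theta_\ell}=\frac{2M}{m}.$$
Each term of (7) is thus at most $2^{-h}\ln M+2hM/m\le\beta$. $\square$

**Theorem 5.** Let $16\le\nu\le n$ and $M\ge2$.

(a) If $\epsilon\le10^{-3}$, every $M$-level algorithm that solves $(\epsilon,1/3)$-averaging on all realizations of the network needs at least
$$\frac{Q\nu}{39h^2M}\,d\ln\frac1\epsilon$$
rounds.

(b) Let $X=\mathbb B_1^d$ and $H\ge0$. For every $M$-level online algorithm, there are a realization and linear losses with $L_X=1$ and $H_T\le H$ such that
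$$\mathbb E[\mathbf{Regret}_d^z(T)]\ge c\,n\min\Big\{T,\ (1+H)\frac{Q\nu d}{h^2M}\Big\}.$$

*Proof.* (a) Give all agents of $\mathcal A$ the same input $\xi$, uniform on $(5\epsilon\mathbb Z\cap[0,1])^d$. Give the other agents zero. Since $|\mathcal A|\ge n/2$, a correct output determines $\xi$. If the algorithm takes $T$ rounds, Fano's inequality and (6) give
$$\frac{\beta T}{Q}\ge\frac23\,d\ln\frac1{5\epsilon}-\ln2\ge\frac d3\ln\frac1\epsilon .$$

(b) Put $N=\lfloor d/(8\beta)\rfloor$, and divide time into periods of $N+1$ windows. In each of the first $1+\lfloor H/2\rfloor$ periods, draw a fresh uniform $\xi\in\{\pm1\}^d$. Give the agents of $\mathcal A$ the loss $-\langle\xi,x\rangle/\sqrt d$, and give the others zero. Afterwards keep the losses fixed. Each change adds at most 2 to $H_T$, so $H_T\le H$.

Consider one of these periods, and condition on the random bits and on everything before it. Any decision $x$ of the sink in this period follows at most $N$ of its active rounds. Theorem 4 gives $I(\xi;x)\le d/8$.

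For fixed $x\in\mathbb B_1^d$, the variable $\langle\xi,x\rangle$ is 1-sub-Gaussian. The variational formula for relative entropy therefore gives
$$\mathbb E\langle\xi,x\rangle\le\sqrt{2I(\xi;x)}\le\sqrt d/2 .$$
Each such round contributes at least $|\mathcal A|/2\ge n/4$ to the expected regret, and no round contributes a negative amount. Finally, $N+1\ge d/(8\beta)$ and $1+\lfloor H/2\rfloor\ge(1+H)/3$. The claimed bound holds on average over networks and losses, and hence for some fixed choice. $\square$

Taking $\nu=n$ and combining Theorems 1 and 5(a) gives the data-rate theorem.

**Corollary 1.** Let $n\ge16$ and $2\le M\le n$. Let $T^*(\epsilon)$ be the least number of rounds in which an $M$-level algorithm solves $(\epsilon,1/3)$-averaging on all networks satisfying Assumption 1. Then, for every $d\ge1$,
$$
\frac{c\,Qn}{M\log^2n}\le\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{d\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{T^*(\epsilon)}{d\log(1/\epsilon)}\le\frac{384\,Qn}{M}.
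$$

**Corollary 2.** Let $n\ge16$ and $T\ge2$. Let $\mathcal R^*$ be the minimax value of $\max_j\mathbb E[\mathbf{Regret}_d^j(T)]$ over $M$-level algorithms, for linear losses on $\mathbb B_1^d$ with $L_X=1$ and $H_T\le H$. The following hold up to factors polylogarithmic in $n,d,Q,T$.

(a) Over networks satisfying Assumption 1, if $2\le M\le n$ and $d\ge n^{12}$, then
$$\mathcal R^*\asymp n\min\{T,\ (1+H)\,Qnd/M\}.$$

(b) Over networks satisfying Assumptions 1 and 2, if $M=2$ and $1/(20n)\le\rho\le1/320$, then for every $d$,
$$\mathcal R^*\asymp n\min\{T,\ (1+H)\,Qd/\rho\},$$
and a broadcast algorithm attains this order.

*Proof.* For the upper bounds, apply Theorem 3 with $G_X=0$ and the routine of Theorem 1 or 2, together with the trivial bound $2nT$. For the lower bounds, apply Theorem 5(b) with $\nu=n$ or $\nu=\lfloor1/(20\rho)\rfloor$. $\square$

**Remark 3.** In the setting of Corollary 2(b), Theorems 2 and 5(a) also determine the averaging time. It is $Qd\log(1/\epsilon)/\rho$, up to factors polylogarithmic in $n,d,Q$ and $\log(1/\epsilon)$. Thus dimension and mixing time must multiply in the worst case, even for $Q=1$, when every cut carries a symbol in every round. Theorem 4 likewise shows that, for $Q=1$ and $M=2$, flooding a message bit by bit in $n-1$ rounds per bit is worst-case optimal within a factor $\mathcal O(\log^2n)$.

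**Remark 4.** Theorem 4 remains true if each agent learns its out-degree before sending. In the proof, let $y_t(j,v)$ be the symbol that relay $j$ would send if it were on the path.

Time variation and unlabeled messages are both essential to Corollary 1. On a fixed, known, strongly connected graph, pipelined addition along spanning trees takes $\mathcal O(1)$ rounds per bit. If senders were identified free of charge, the routine of Appendix A would work with $\pi=1/2$. Algorithm 1 would then take $\mathcal O(Q)$ rounds per bit with $M=2$.

## V. CONCLUSIONS

For unlabeled $M$-level messages with $2\le M\le n$, the optimal asymptotic cost of averaging over time-varying digraphs is $Qn/M$ rounds per bit, within a factor $\mathcal O(\log^2n)$. Doubly stochastic weights, randomization and coding do not remove this cost. The same bottleneck determines the minimax dynamic regret for linear losses in the regimes of Corollary 2.

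Three questions remain open:

- Can broadcast algorithms attain the same dependence on $M$ over the whole range?
- Does a comparable lower bound hold for broadcast with identified senders?
- Can the large additive term in (3) be reduced to nearly linear order?

## APPENDIX

### A. Proof of Lemma 1

An epoch consists of $3n^2$ frames. Each frame has $F$ data windows followed by $n^3$ control windows. During a frame, each link works on the first undelivered packet of its list.

In each data round, the shared random bits assign the $M-1$ nonzero symbols to distinct, uniformly chosen agents. They also give each link a fresh uniform pair $(a,a_0)\in\mathbb F_2^P\times\mathbb F_2$.

Suppose that link $(u,v)$ is working on packet $w$. Agent $u$ sends its assigned symbol to $v$ if it has one and $\langle a,w\rangle+a_0=1$. In all other cases it sends 0. A delivered nonzero symbol is called a *hit*. It identifies the sender and gives the receiver one linear equation for $w$.

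The receiver stores the first $2P$ hits of a packet and then declares the packet delivered. In the control windows, the receiver of each link in turn floods one bit reporting whether this has happened. Each flood needs at most $n-1$ windows, by Assumption 1.

Because $a_0$ is fresh, the bits $\langle a,w\rangle+a_0$ are independent and uniform. They are also independent of the packets and of the vectors $a$. The same therefore holds for the hit times and for $(c_e)$. Given the hit times, the $2P$ stored vectors of a packet fail to span $\mathbb F_2^P$ with probability at most $2^{-P}$. There are at most $n^4$ packets.

Fix a cut and a frame in which no link of the cut has exhausted its list. In each data window, select one occurrence of an edge leaving the cut. It produces a hit with probability $\pi=(M-1)/(2n)$, independently across windows. Since $\pi F\ge8P$, the Chernoff bound shows that the cut gets at least $2P$ hits, except with probability $e^{-P}$. The total probability of the exceptional events is at most
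$$3n^22^ne^{-P}+n^42^{-P}\le4n^42^{n-P}.$$

Suppose that none of them occurs but (2) fails for some cut. Then none of its lists is exhausted, and in at least $2n^2$ frames none of its links completes a packet. All its hits in those frames are stored, giving at least $4n^2P$ stored hits. However, the cut has at most $n^2/4$ links and fewer than $n^2$ deliveries. It therefore stores fewer than $2P(n^2+n^2/4)$ hits, a contradiction. $\square$

### B. Proof of Lemma 2

We use Edmonds' theorem [23]. If at least $k$ edges of a directed multigraph leave every nonempty vertex set that avoids a given root, then the multigraph contains $k$ edge-disjoint spanning trees directed toward the root. By (2), each epoch therefore has $n^2$ such trees that together use each link $e$ at most $c_e$ times.

Define the *cost* of an admitted chunk as the sum of $q(S)$ over its groups. We claim that, for any spanning tree $\mathcal T$ directed toward a root,
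$$\text{cost}\le\sum_{e\in\mathcal T}g_e. \tag{9}$$
By (1), $q(S)\le g_e+q(S^e)$ whenever $S$ contains the tail of $e$. Since $g_e\ge0$ and $q$ vanishes on singletons, it suffices to exhibit one allowed splitting whose groups can be finished using each tree edge at most once.

For $r=n$, move the partial sums from the leaves to the root.

For $r=2$, put a token at each holder and process the vertices from the leaves to the root. At each vertex, pair up the tokens present and pass the remaining token, if any, to the parent. Every pair meets at a vertex, no edge carries two tokens, and at most one token stays unpaired. The algorithm's splitting costs no more than this one. This proves (9).

Let $q'$ be the queue vector after the epoch. Match the admitted chunks to distinct trees. Each tree has fewer than $n$ edges, and $g_e<n^4$ on links that are not busy. Hence (9) gives
$$\langle q,q'-q\rangle=\sum_{\text{admitted chunks}}\text{cost}-\sum_{e\text{ busy}}c_eg_e\le n^2\cdot n\cdot n^4=n^7 .$$
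Also $\|q'-q\|_1\le n^3+2n^4\le3n^4$. Therefore
$$\|q'\|^2\le\|q\|^2+2n^7+9n^8\le\|q\|^2+10n^8 .$$
After $E$ epochs, the number of unfinished groups is
$$\|q\|_1\le n^4\sqrt{10|\mathcal S|E}=K/(2s).$$
Every discarded chunk contains at least one of them. $\square$

### C. Proof of Lemma 3

In an active round, $o$ reaches $z$, $z$ reaches every relay, and every relay reaches $o$. The set $\mathcal A$ is complete, so the graph is strongly connected.

At each agent, the total incoming edge weight equals the total outgoing edge weight, and both are at most $1/2$. Hence $W_t$ is doubly stochastic with diagonal entries at least $1/2$. The lower bound on the weights follows from their definition.

Double stochasticity gives
$$x^\top(I-W_t)x=\tfrac12\sum_{i,j}[W_t]_{ij}(x_i-x_j)^2 .$$
Given $x\perp\mathbf 1$, add a constant to it so that $\sum_{i\in\mathcal A}x_i=0$. This leaves the quadratic form unchanged and does not decrease the norm.

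Put $\Sigma_1=\sum_{i\in\mathcal A}x_i^2$. Let $\Sigma_2$ be the sum of $(x_v-x_o)^2+(x_z-x_v)^2$ over the relays $v$. Then
$$x^\top(I-W_t)x\ge\Sigma_1/3+\Sigma_2/(4\nu).$$
For each relay $v$,
$$x_v^2\le2(x_v-x_o)^2+2x_o^2,\qquad x_z^2\le3\big[(x_z-x_v)^2+(x_v-x_o)^2+x_o^2\big].$$
Sum the first inequality over the relays and use the second once. Since $2hm+4\le\nu$, we obtain
$$\|x\|^2\le\nu\Sigma_1+5\Sigma_2\le20\nu\,x^\top(I-W_t)x .\qquad\square$$

### D. Proof of Lemma 4

Put $\kappa=(1-\theta)/\theta$. Using $\ln x\le x-1$,
$$
\begin{aligned}
uD(p\|\hat p)&=\sum_yu_y\ln\frac{u_y}{\kappa(k_y+1)}+u\ln\frac{\kappa(k+M)}{u}\\
&\le\sum_y\Big[\frac{u_y^2}{\kappa(k_y+1)}-u_y\Big]+\kappa(k+M)-u .
\end{aligned}
$$
The resulting inequality also holds when $u=0$. Since $\mathbb E[\kappa k-u]=0$, the terms outside the sum have expectation $\kappa M$.

Let $N_y=k_y+u_y$, and let $b(j)$ be the binomial probability that $k_y=j$. Then
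$$b(j)\,\frac{N_y-j}{\kappa(j+1)}=b(j+1).$$
It follows that
$$\mathbb E\,\frac{u_y^2}{\kappa(k_y+1)}=\sum_{j=0}^{N_y-1}b(j+1)(N_y-j)\le\mathbb E[u_y]+1 .$$
Summing over the $M$ symbols gives $\mathbb E[uD(p\|\hat p)]\le M+\kappa M=M/\theta$. $\square$
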